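# A Short Convergence Proof for Power Mean Estimation in Stochastic Monte-Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte-Carlo Tree Search (MCTS) plans by running a bandit algorithm at each node of a search tree. Stochastic-Power-UCT [Dam et al., 2024] combines a polynomial exploration bonus with a power mean backup. Its main guarantee is that, in a stochastic MDP, the estimates concentrate polynomially and the root value converges at the rate $\mathcal O(n^{-1/2})$. Existing proofs pass a tail bound from level to level and lose part of its exponent each time. We give a proof of about a page, based on a deterministic bound on the number of suboptimal plays. It controls every moment of the error, for every power and exploration constant, and it allows several optimal actions. It gives the original concentration statement for all the constants for which that statement is true. The printed conditions omit one inequality, which we show to be necessary.

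## 1 Introduction

MCTS estimates the value of a state from simulated trajectories, and uses bandit rules to steer them towards promising actions. UCT [Kocsis and Szepesvári, 2006] does this with the logarithmic bonus of UCB1 [Auer et al., 2002]. Its analysis is difficult because each node receives rewards from nodes that are still learning, and because the regret of UCB1 has only polynomial tails [Audibert et al., 2009].

Shah et al. [2022] obtained the rate $\mathcal O(n^{-1/2})$ with a polynomial bonus. Their method shows that polynomial concentration of the arms implies polynomial concentration of the backup, with a smaller tail exponent. Dam et al. [2024] extended it to random transitions and to the power mean of Dam et al. [2020]. Their proof uses ten lemmas, separates $p\le 2$ from $p>2$, and treats small $n$ separately. Cömer et al. [2025] handle random transitions for the ordinary mean by invoking the bandit theorem of Shah et al. The closest recent work is by Tran et al. [2026], who prove the rate for every finite power and every exploration constant, on search graphs. They keep the recursion on tail exponents, in the form $\beta_{h+1}=4(\beta_h+1)$.

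Our proof needs no such recursion. Let $L$ be the last sample size at which some action's estimate is inaccurate. An optimal action with more than $L$ samples has an accurate estimate. One with at most $L$ samples soon has a bonus larger than the whole range of values. In both cases it beats any heavily sampled suboptimal action. This bounds the error on every sample path, and it remains only to check that $L$ has finite moments.

Several ingredients come from earlier work. Auger et al. [2013] used the fact that a polynomial bonus forces exploration to prove consistency of a tree search with progressive widening. Last-exit times are a classical device, and Cowan and Katehakis [2015] study inflated sample means path by path in stationary bandits. Simchi-Levi et al. [2022] show that polynomially inflated bonuses give light-tailed regret in that setting. The decomposition in our Lemma 2 appears in Tran et al. [2026].

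This paper contributes the following.

1. A complete short proof of the tree concentration theorem and of the $\mathcal O(n^{-1/2})$ rate. Apart from Markov's inequality and the triangle inequality, its only probabilistic tool is Hoeffding's inequality.
2. A stronger conclusion from the same argument. All moments are controlled at every depth, with no conditions linking different depths and no uniqueness assumption on optimal actions.
3. A short proof of the bandit theorem of Dam et al. [2024], and examples that identify exactly when their printed concentration statements hold.

Theorems 1–3 are numbered like their counterparts in Dam et al. [2024].

## 2 Setting

**Markov Decision Process.** We consider an MDP with finite action sets $\mathcal A_s$, transition kernel $\mathcal P$ and discount factor $\gamma\in[0,1]$. As in the analysis of Dam et al. [2024], each $\mathcal P(\cdot\mid s,a)$ has finite support, and rewards are nonnegative and bounded. The mean reward is $r(s,a)$. Terminal states are absorbing and have zero reward.

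**Monte-Carlo Tree Search.** We study the fixed-depth search that they analyze. Every trajectory starts at $s_0$ and has length $H$. A node $s_h$ is a path of length $h$ and positive probability, named after its last state. At a leaf $s_H$, a playout policy returns bounded nonnegative i.i.d. evaluations with mean $V_0(s_H)$.

**Formalization.** The quantities to be estimated are $\widetilde V(s_H)=V_0(s_H)$ and, for $h<H$,

$$
\widetilde Q(s_h,a)=r(s_h,a)+\gamma\sum_{s'}\mathcal P(s'\mid s_h,a)\widetilde V(s'),
\qquad
\widetilde V(s_h)=\max_a\widetilde Q(s_h,a).
$$

Fix $R>0$ that bounds the sum of $H$ rewards and one playout. All values and estimates below lie in $[0,R]$.

We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The letter $c$ and the notation $\mathcal O(\cdot)$ hide positive deterministic constants. These may depend on the problem, the algorithm and $q$, but not on the number of visits.

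We use the maximal form of Hoeffding's inequality [Hoeffding, 1963, Section 2]. If $\xi_1,\xi_2,\dots$ are i.i.d., centered, and lie in an interval of length $R$, then for all $x>0$,

$$
\mathbb P\Big(\max_{k\le n}|\xi_1+\dots+\xi_k|\ge x\Big)\le 2e^{-2x^2/(nR^2)} .
$$

Integrating this bound gives, for every $q\ge1$,

$$
\Big\|\max_{k\le n}|\xi_1+\dots+\xi_k|\Big\|_q=\mathcal O(\sqrt n). \tag{1}
$$

## 3 Stochastic Power-UCT

### 3.1 The algorithm

The parameters are a power $p\in[1,\infty)$, an exploration constant $C>0$, and positive constants $b_i,\alpha_i,\beta_i$.

Estimates are indexed by local visit counts. Let $T_{s_h,a}(t)$ be the number of times $a$ is chosen in the first $t$ visits to $s_h$. At its next visit, the node chooses an action maximizing

$$
\widehat Q_k(s_h,a)+C\,\frac{t^{\,b_{h+1}/\beta_{h+1}}}{k^{\,\alpha_{h+1}/\beta_{h+1}}},
\qquad k=T_{s_h,a}(t). \tag{2}
$$

An untried action has index $+\infty$. Each node breaks ties by an arbitrary rule of its own.

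Each pair $(s_h,a)$ has an i.i.d. sequence $(r_i,S_i)_{i\ge1}$ of rewards and children, and its $i$-th visit reads the $i$-th entry. After that visit, the child $S_i$ has been visited $J_i=\#\{l\le i:S_l=S_i\}$ times. At a leaf, $\widehat V_n(s_H)$ is the average of the first $n$ playouts. At an internal node,

$$
\widehat Q_n(s_h,a)=\frac1n\sum_{i=1}^n\Big[r_i+\gamma\widehat V_{J_i}(S_i)\Big], \tag{3}
$$

$$
\widehat V_n(s_h)=\Big(\sum_a\frac{T_{s_h,a}(n)}{n}\,\widehat Q_{T_{s_h,a}(n)}(s_h,a)^p\Big)^{1/p}, \tag{4}
$$

where terms of weight zero are omitted. Working upwards from the leaves, (2)–(4) define every estimate for every $n\ge1$.

If $\widetilde V(s_h)=0$, then $\widehat V_n(s_h)=0$ almost surely. At a leaf this holds because the playouts are nonnegative with mean zero. At an internal node every action has $r_i=0$ and $\gamma\widetilde V(S_i)=0$ almost surely, so the claim follows by induction.

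### 3.2 The algorithmic constants

Our moment bounds need only $b_i<\alpha_i$. For comparison, Table 1 lists the original conditions.

**Table 1.** The conditions of Dam et al. [2024].

| Range | Condition |
|---|---|
| $0\le i\le H$ | $2<b_i<\alpha_i\le\beta_i/2$ and $\alpha_i(1-b_i/\alpha_i)\le b_i$ |
| $0\le i\le H$, if $p>2$ | $0<\alpha_i-\beta_i/p<1$ |
| $0\le i<H$ | $\beta_i=b_{i+1}-1$ and $\alpha_i/\beta_i=1-b_{i+1}/\alpha_{i+1}$ |

The original proof also uses the inequality $1-b_i/\alpha_i\le\alpha_i/\beta_i$, in the step "$T_2\ge0$" of its Theorem 1. This inequality is a hypothesis in Shah et al. [2022], but it does not follow from Table 1. We need only its consequence

$$
\alpha_0/\beta_0\le\alpha_1/\beta_1\le\dots\le\alpha_{H-1}/\beta_{H-1}. \tag{5}
$$

The recommended tuning $\alpha_i/\beta_i=1/2$, $b_i/\beta_i=1/4$ satisfies (5). Section 5 shows that, for $\gamma>0$, the original tree concentration statement is false whenever (5) fails.

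## 4 Theoretical analysis

We first bound the error at a single node along every sample path. We then take norms and induct on the depth.

### 4.1 Non-stationary power mean multi-armed bandit

There are $K$ arms. The $k$-th play of arm $a$ returns $X_{a,k}\in[0,R]$, and $\widehat\mu_{a,k}$ is the average of its first $k$ rewards. No independence is assumed. Each arm has a target value $\mu_a\in[0,R]$, and is *optimal* if $\mu_a=\mu_\star:=\max_{a'}\mu_{a'}$. Let $\Delta$ be the smallest positive gap $\mu_\star-\mu_a$, with $\Delta=1$ if all arms are optimal.

Fix $0<b<\alpha$ and $\beta,C>0$. Let $T_a(t)$ count the plays of $a$ in the first $t$ rounds. Round $t+1$ plays an arm maximizing the index

$$
\widehat\mu_{a,k}+C\,\tau^{b/\beta}k^{-\alpha/\beta},\qquad k=T_a(t),
$$

which is $+\infty$ when $k=0$. The clock $\tau$ may be $t$, as in (2), or $t+1$, as in the bandit rule of Dam et al. [2024]. The backup is

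$$
\widehat\mu_n(p)=\Big(\sum_a\frac{T_a(n)}n\,\widehat\mu_{a,T_a(n)}^{\,p}\Big)^{1/p}.
$$

Let $N(n)$ be the number of suboptimal plays in the first $n$ rounds. Put $D_a(k)=k|\widehat\mu_{a,k}-\mu_a|$, with $D_a(0)=0$, and

$$
L=\sup\Big(\{1\}\cup\big\{k:\ |\widehat\mu_{a,k}-\mu_a|>\Delta/3\text{ for some }a\big\}\Big).
$$

Bounding the supremum by a sum gives, for every $m>0$,

$$
\mathbb E L^m\le1+\sum_a\sum_{k\ge1}k^m\,\mathbb P\big(|\widehat\mu_{a,k}-\mu_a|>\Delta/3\big). \tag{6}
$$

**Lemma 1.** *Suppose $\mu_\star>0$. On every sample path and for every $n\ge1$,*

*(i)* $\quad N(n)\le c\,\big(n^{b/\alpha}+L^{\alpha/b}\big)$,

*(ii)* $\quad n\,|\widehat\mu_n(p)-\mu_\star|\le p\,(R/\mu_\star)^{p-1}\Big(R\,N(n)+\sum_{a\text{ optimal}}D_a(T_a(n))\Big)$.

*Proof.* (i) We may assume $L<\infty$. Let

$$
u=\max\Big\{L,\ \ (3C/\Delta)^{\beta/\alpha}\,n^{b/\alpha},\ \ (R/C)^{\beta/b}\,L^{\alpha/b}\Big\}.
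$$

Suppose that, at the start of one of the first $n$ rounds, a suboptimal arm $a$ has been played $k>u$ times. Then $u<\tau\le n$. The estimate of $a$ is at most $\mu_a+\Delta/3$ and its bonus is less than $\Delta/3$. So its index is less than $\mu_\star-\Delta/3$.

Now take an optimal arm. If it has been played more than $L$ times, its estimate alone is at least $\mu_\star-\Delta/3$. Otherwise its bonus alone is at least $Cu^{b/\beta}L^{-\alpha/\beta}\ge R\ge\mu_\star$. In both cases $a$ is not played. Hence $T_a(n)\le u+1$. Summing over suboptimal arms and using $1\le L\le L^{\alpha/b}$ gives (i).

(ii) For $x\in[0,R]$,

$$
\mu_\star^{p-1}|x-\mu_\star|\le|x^p-\mu_\star^p|\le pR^{p-1}|x-\mu_\star| .
$$

The first inequality is $|y-1|\le|y^p-1|$ at $y=x/\mu_\star$, and the second is the mean value theorem. Since $\sum_aT_a(n)=n$, they give

$$
n\mu_\star^{p-1}|\widehat\mu_n(p)-\mu_\star|
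\le\Big|\sum_aT_a(n)\big(\widehat\mu_{a,T_a(n)}^{\,p}-\mu_\star^p\big)\Big|
\le pR^{p-1}\sum_aT_a(n)\,|\widehat\mu_{a,T_a(n)}-\mu_\star| .
$$

In the last sum, an optimal arm contributes $D_a(T_a(n))$ and any other arm at most $R\,T_a(n)$. ∎

The original results are stated in the following terms.

**Definition 1** [Dam et al., 2024]. The notation $\widehat V_n\xrightarrow{\alpha,\beta}V$ means that, for some $c$,

$$
\mathbb P(|\widehat V_n-V|>\varepsilon)\le c\,n^{-\alpha}\varepsilon^{-\beta}
\qquad\text{for all } n\ge1 \text{ and } \varepsilon>n^{-\alpha/\beta}.
$$

By Markov's inequality,

$$
\|\widehat V_n-V\|_\beta=\mathcal O(n^{-\alpha/\beta})\quad\Longrightarrow\quad\widehat V_n\xrightarrow{\alpha,\beta}V. \tag{7}
$$

**Theorem 1.** *Suppose that $\widehat\mu_{a,n}\xrightarrow{\alpha,\beta}\mu_a$ for every arm, that the optimal arm is unique, and that $2<b<\alpha$ and $b-1<\beta$. Then, for every $p\ge1$ and $C>0$,*

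$$
\|\widehat\mu_n(p)-\mu_\star\|_{b-1}=\mathcal O\big(n^{-\alpha/\beta}+n^{-(1-b/\alpha)}\big).
$$

*In particular, if $1-b/\alpha\le\alpha/\beta$, then $\widehat\mu_n(p)\xrightarrow{\alpha',\beta'}\mu_\star$ with $\alpha'=(b-1)(1-b/\alpha)$ and $\beta'=b-1$.*

The original theorem assumes either $\alpha\le\beta/2$ or $\alpha-\beta/p<1$, according to the value of $p$. Each of these implies $b-1<\beta$. Theorem 1 is proved in Appendix A. The tree analysis does not use it.

### 4.2 Monte-Carlo Tree Search

Lemma 1 evaluates $D_a$ at a random count, so we bound its maximum over all possible counts. Define

$$
M_n(s_h,a)=\max_{k\le n}\,k\,\big|\widehat Q_k(s_h,a)-\widetilde Q(s_h,a)\big| .
$$

**Lemma 2.** *Let $q\ge1$ and $0<\lambda\le1/2$. If $\|\widehat V_n(s')-\widetilde V(s')\|_q=\mathcal O(n^{-\lambda})$ for every child $s'$ of $(s_h,a)$, then $\|M_n(s_h,a)\|_q=\mathcal O(n^{1-\lambda})$.*

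*Proof.* The variables $\xi_i=r_i+\gamma\widetilde V(S_i)-\widetilde Q(s_h,a)$ are i.i.d., centered, and lie in an interval of length $R$. The pairs $(S_i,J_i)$ with $i\le n$ are distinct and have $J_i\le n$. So (3) gives

$$
M_n(s_h,a)\le\max_{k\le n}|\xi_1+\dots+\xi_k|+\gamma\sum_{s'}\sum_{j=1}^n\big|\widehat V_j(s')-\widetilde V(s')\big| .
$$

There are finitely many children $s'$. By (1) and the triangle inequality, the right side has norm $\mathcal O\big(\sqrt n+\sum_{j\le n}j^{-\lambda}\big)=\mathcal O(n^{1-\lambda})$. ∎

**Theorem 2.** *Run Stochastic-Power-UCT with any $p\ge1$, any $C>0$, and any positive constants with $b_i<\alpha_i$. Put*

$$
\lambda_H=\tfrac12,\qquad \lambda_h=\min\{\lambda_{h+1},\ 1-b_{h+1}/\alpha_{h+1}\}.
$$

*Then the following hold for every $q\ge1$.*

*(i) At every node $s_h$ with $0\le h\le H$,*

$$
\|\widehat V_n(s_h)-\widetilde V(s_h)\|_q=\mathcal O(n^{-\lambda_h}).
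$$

*(ii) At every node $s_h$ with $h<H$ and for every action $a$,*

$$
\|\widehat Q_n(s_h,a)-\widetilde Q(s_h,a)\|_q=\mathcal O(n^{-\lambda_{h+1}}).
$$

*In particular, if the constants satisfy Table 1 and (5), then*

$$
\widehat V_n(s_h)\xrightarrow{\alpha_h,\beta_h}\widetilde V(s_h)
\qquad\text{and}\qquad
\widehat Q_n(s_h,a)\xrightarrow{\alpha_{h+1},\beta_{h+1}}\widetilde Q(s_h,a). \tag{8}
$$

*Proof.* We use backward induction on $h$, for all $q$ at once. At a leaf, (i) follows from (1).

Let $h<H$ and assume (i) at depth $h+1$. Lemma 2 gives $\|M_n(s_h,a)\|_q=\mathcal O(n^{1-\lambda_{h+1}})$ for all $a$ and $q$, which implies (ii).

If $\widetilde V(s_h)=0$, then $\widehat V_n(s_h)=0$ almost surely and (i) is trivial. Otherwise apply Lemma 1 with $\widehat\mu_{a,k}=\widehat Q_k(s_h,a)$, $\mu_a=\widetilde Q(s_h,a)$ and $(b,\alpha,\beta)=(b_{h+1},\alpha_{h+1},\beta_{h+1})$. It gives

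$$
n\,\big|\widehat V_n(s_h)-\widetilde V(s_h)\big|\le c\Big(n^{b/\alpha}+L^{\alpha/b}+\sum_aM_n(s_h,a)\Big). \tag{9}
$$

By (ii) and Markov's inequality, the probabilities in (6) are $\mathcal O(k^{-q\lambda_{h+1}})$ for every $q$. Hence $L$ has finite moments of all orders. Taking norms in (9) and dividing by $n$ yields

$$
\|\widehat V_n(s_h)-\widetilde V(s_h)\|_q=\mathcal O\big(n^{-(1-b/\alpha)}+n^{-1}+n^{-\lambda_{h+1}}\big)=\mathcal O(n^{-\lambda_h}).
$$

This completes the induction.

Under Table 1 we have $\lambda_H\ge\alpha_H/\beta_H$, and $\lambda_h=\min_{h\le i<H}\alpha_i/\beta_i$ for $h<H$. Under (5) this minimum is $\alpha_h/\beta_h$. So (8) follows from (7), with $q=\beta_h$ in (i) and $q=\beta_{h+1}$ in (ii). ∎

**Theorem 3 (Convergence of Expected Payoff).** *Suppose that $b_i\le\alpha_i/2$ for $1\le i\le H$, as is the case for the bonus $C\,t^{1/4}/k^{1/2}$. Then, for every $p\ge1$ and $C>0$,*

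$$
\big|\mathbb E[\widehat V_n(s_0)]-\widetilde V(s_0)\big|\le\mathbb E\big|\widehat V_n(s_0)-\widetilde V(s_0)\big|=\mathcal O(n^{-1/2}).
$$

*Proof.* Here $\lambda_0=1/2$. Take $q=1$ in Theorem 2. ∎

**Remark 1.** Shah et al. [2022] and Dam et al. [2024] treat the bonus as a confidence width that fails at time $t$ with probability $\mathcal O(t^{-b})$. Summing these probabilities limits the parent's tail exponent to $b-1$, which is the source of the recursion in Table 1. Lemma 1 compares the bonus only with the fixed numbers $\Delta/3$ and $R$. All the failures are charged to the single variable $L$, which does not depend on $n$.

## 5 Examples

Two deterministic examples show that the extra inequalities in the final statements of Theorems 1 and 2 are necessary. Both use the fact that a deterministic sequence with $\widehat V_n\xrightarrow{\alpha,\beta}V$ has error $\mathcal O(n^{-\alpha/\beta})$. To see this, take $\varepsilon=An^{-\alpha/\beta}$ in Definition 1, with $A>1$ and $cA^{-\beta}<1$.

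**A slowly converging arm.** Suppose that $\rho:=\alpha/\beta<1-b/\alpha$. Give arm 1 the rewards

$$
X_{1,k}=1-k^{1-\rho}+(k-1)^{1-\rho}\in[0,1],
$$

and give arm 2 zero rewards. Then $\widehat\mu_{1,k}=1-k^{-\rho}$, so both arms concentrate at rate $(\alpha,\beta)$ and $\mu_\star=1$. For every $C$ and $p$ we have $\widehat\mu_n(p)\le1-n^{-\rho}$. This rules out concentration with $\alpha'/\beta'=1-b/\alpha$. The printed hypotheses of the original Theorem 1 allow this case, for instance with $p\le2$ and $(b,\alpha,\beta)=(3,6,24)$.

**A chain with one decision.** Let $\gamma>0$, and suppose that Table 1 holds but (5) fails. Then some $h\le H-2$ satisfies

$$
\alpha_h/\beta_h>\alpha_{h+1}/\beta_{h+1}=1-b/\alpha,
\qquad\text{where }(b,\alpha,\beta)=(b_{h+2},\alpha_{h+2},\beta_{h+2}).
$$

Take a deterministic chain from $s_0$ to $s_{h+1}$. At $s_{h+1}$ there is a good action with reward 1 and a bad action with reward 0. Every other internal node has one action, and all other rewards and playouts are zero.

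At $s_{h+1}$ the action estimates are exact, so $L=1$ and Lemma 1(i) gives $N(n)=o(n)$. For large $n$, consider the last play of the good action within the first $n$ visits. Its count and the clock then both lie in $[n/2,n]$, so its index is $1+o(1)\le2$. At that moment the bad action has index at least $C(n/2)^{b/\beta}N(n)^{-\alpha/\beta}$. This is at most 2 because the good action was chosen, so $N(n)\ge c\,n^{b/\alpha}$. Therefore, for large $n$,

$$
\widetilde V(s_{h+1})-\widehat V_n(s_{h+1})=1-\Big(1-\frac{N(n)}n\Big)^{1/p}\ge\frac{N(n)}{pn}\ge c\,n^{-(1-b/\alpha)} .
$$

The left side is nonnegative for every $n$. By (3), for large $n$,

$$
\widetilde V(s_h)-\widehat V_n(s_h)=\frac\gamma n\sum_{j=1}^n\big(\widetilde V(s_{h+1})-\widehat V_j(s_{h+1})\big)\ge c\,n^{-(1-b/\alpha)} .
$$

This is not $\mathcal O(n^{-\alpha_h/\beta_h})$, so (8) fails at $s_h$. Table 1 does allow such constants. For $H=2$ and $p\le2$, take $(b_i,\alpha_i,\beta_i)$ equal to $(3,6,12)$, $(13,26,104)$ and $(105,140,280)$ for $i=0,1,2$.

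## 6 Conclusion

The convergence of Stochastic-Power-UCT follows from a pathwise bound on suboptimal plays, a linear bound on the power mean, and Hoeffding's inequality. The argument gives the $\mathcal O(n^{-1/2})$ rate in every $L^q$ with $q<\infty$, and recovers the concentration theorem of Dam et al. [2024] wherever that theorem is true. As in their analysis, the depth is fixed and the constants depend on the instance, including its action gaps. We have not tried to optimize that dependence.

## A Convergence in non-stationary multi-armed bandits

*Proof of Theorem 1.* Let $q=b-1$, and write $\star$ for the optimal arm. By Definition 1,

$$
\mathbb P\big(n^{\alpha/\beta}|\widehat\mu_{\star,n}-\mu_\star|>y\big)\le c\,y^{-\beta}\qquad\text{for }y>1 .
$$

Since $q<\beta$, integration gives $\|D_\star(n)\|_q=\mathcal O(n^{1-\alpha/\beta})$. This proves the moment bound when $K=1$. When $K\ge2$, uniqueness of the optimal arm implies $\mu_\star>0$, so Lemma 1 applies.

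As in Shah et al. [2022], we compare the random count $T_\star(n)=n-N(n)$ with $n$. The quantity $D_\star(k)=|\sum_{i\le k}(X_{\star,i}-\mu_\star)|$ changes by at most $R$ when $k$ increases by one. Thus $D_\star(T_\star(n))\le D_\star(n)+R\,N(n)$, and Lemma 1 gives

$$
n\,|\widehat\mu_n(p)-\mu_\star|\le c\big(D_\star(n)+n^{b/\alpha}+L^{\alpha/b}\big). \tag{10}
$$

Apply (6) with $m=q\alpha/b=\alpha-\alpha/b$. By Definition 1 the probabilities there are $\mathcal O(k^{-\alpha})$, so the terms are $\mathcal O(k^{-\alpha/b})$. They are summable because $b<\alpha$, and hence $\|L^{\alpha/b}\|_q<\infty$. Taking norms in (10) proves the moment bound. The concentration statement follows from (7). ∎

**Remark 2.** Dam et al. [2024] define $T_a(n)$ using the first $n-1$ rounds, although their proofs use $\sum_aT_a(n)=n$. Read literally, their backup is $(1-1/n)^{1/p}\,\widehat\mu_{n-1}(p)$. This is within $R/n$ of $\widehat\mu_{n-1}(p)$, so Theorem 1 holds under either convention.
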